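# Data-driven nonlinear optimal control via linear programming: guarantees near a known equilibrium and a lower bound without one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program (LP) built from sampled Bellman inequalities is often unbounded, and a bounded one need not return the optimal q-function $q^*$. We construct datasets that avoid both failures for deterministic nonlinear systems with $n$ states and $m$ possibly constrained inputs. The dynamics need not be continuous. We assume noise-free experiments at chosen points, a known zero-cost equilibrium interior to the constraints, a stage cost bounded below by a positive definite quadratic, a discount factor close enough to one, known bounds on $q^*$, and $r$ analytic features.

If $q^*$ lies in the span of the features, then $r+(n+m)^2$ experiments and a data-dependent signed objective make it the unique optimizer. In general, $r$ experiments are necessary. For polynomial features of fixed degree, a non-negative objective measure costs only a logarithmic factor more. In that case $q^*$ need only be approximated well enough near the equilibrium, and the error of the LP there is within a polynomial factor of the approximation error.

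Without the equilibrium, near-optimal control can require $\exp(\Omega(n^{1/4}))$ experiments, even if $q^*$ is a quadratic polynomial, the state space is convex, and the input is one saturated scalar. Our bounds count experiments, not arithmetic operations.

**Index Terms:** Approximate dynamic programming, data-driven control, linear programming, nonlinear optimal control, sample complexity.

## I. Introduction

### A. Literature review

The LP approach computes the solution of the Bellman equation as the largest solution of the Bellman inequality [1], [2]. In a model-free setting, one keeps finitely many features and imposes the inequality only at observed transitions. The classical analysis of constraint sampling [3] requires a bounding set and a sampling distribution tied to the optimal policy. Other guarantees require the selected states to cover the features of all states [4], or a sufficiently long exciting trajectory [5].

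Falconi, Martinelli and Lygeros [6] studied how to design the data instead. For the LP that evaluates a fixed linear policy on a linear system, they obtain a bounded program from $r+n+m$ transitions. They propose the extension to nonlinear systems as an open direction. Martinelli *et al.* [7] consider the optimal LP for nonlinear systems and polynomial features. Their moment-matching test, when feasible, yields an objective with a finite optimum. It gives no bound on the required data or on the error of the optimizer.

Reinforcement learning theory asks how many transitions are needed when $q^*$ lies in the span of the features. Polynomial bounds are known for deterministic finite-horizon problems [8], for deterministic transitions with a fixed number of actions [9], [10], and when the optimal value function is also linear in known features [11]. With many actions there are exponential lower bounds, obtained from features built for that purpose [10], [12].

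### B. Motivations

The problems targeted in [6], [7] have an infinite horizon, continuous and often constrained inputs, and standard features such as polynomials. Minimizing a polynomial over the input does not in general produce a polynomial, so none of the positive results above settles this case. The lower bounds do not settle it either. We ask whether a number of transitions comparable to the number of features can make the optimal LP both bounded and correct.

### C. Outline and Contributions

Section II recalls the optimal LP.

Section III treats regulation to a known interior equilibrium, under the hypotheses listed in the abstract and stated precisely in Assumptions 1–3. As in [6], we give two designs.

- The first selects a signed objective from the data. It makes the LP exact after $r+(n+m)^2$ experiments when the features contain $q^*$ (Theorem 1).
- The second uses a given non-negative measure near the equilibrium. For polynomial features of fixed degree it needs a logarithmic factor more data, and gives a local error bound with polynomial constants (Theorem 2).

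Neither design uses a regularizer. Working near the equilibrium goes back to the power series method of Al'brekht [13], which expands a known smooth model. Here the dynamics are unknown and need not have an expansion.

Section IV shows that the equilibrium cannot simply be dropped. Theorem 3 gives a lower bound of $\exp(\Omega(n^{1/4}))$ experiments for every method, with quadratic features, one saturated input, and effective horizon $O(n^2)$.

### D. Notation

The Euclidean norm is $|\cdot|$, and $\mathbb B(\rho)$ is the closed ball of radius $\rho$ centered at the origin. For matrices, $\|\cdot\|$ is the induced 2-norm and $\preceq$ is the semidefinite order. We write $z=(x,u)$ and $d=n+m$, with $n,m\ge1$.

## II. Background on the Linear Programming Approach

Consider a system $x^+=f(z)$ on $\mathbf Z=\mathbf X\times\mathbf U\subseteq\mathbb R^d$, with stage cost $l\geq0$ and discount factor $\gamma\in(0,1]$. The value $q^*(z)$ is the infimum of $\sum_t\gamma^tl(z_t)$ over trajectories with $z_0=z$. It satisfies

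$$q^*(z)=l(z)+\gamma\inf_{w\in\mathbf U}q^*(f(z),w).\tag{1}$$

The maps $f$ and $l$ are unknown. An *experiment* selects $z_i\in\mathbf Z$, possibly using earlier outcomes, and observes $x_i^+=f(z_i)$ and $l_i=l(z_i)$.

Let $\Phi$ be a row vector of $r$ features and let $q_\alpha=\Phi\alpha$. The data-driven optimal LP is

$$\begin{aligned}\sup_{\alpha\in\mathbb R^r}\quad&\bar c\,\alpha\\ \text{s.t.}\quad&q_\alpha(z_i)\le l_i+\gamma q_\alpha(x_i^+,w)\quad\forall w\in\mathbf U_i,\ \forall i,\end{aligned}\tag{2}$$

where $\mathbf U_i\subseteq\mathbf U$. Usually $\mathbf U_i=\mathbf U$ and $\bar c=\int\Phi\,dc$ for a non-negative measure $c$. Each experiment contributes a family of linear constraints indexed by $w$.

## III. Nonlinear Regulator Problem

### A. General formulation

**Assumption 1.** $\mathbb B(1)\subseteq\mathbf Z$, and $l(z)\ge|z|^2$ on $\mathbf Z$.

**Assumption 2.** The features are real analytic on a neighborhood of $\mathbb B(1)$ and linearly independent on $\mathbb B(1)$. They vanish at the origin together with their gradients.

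The unit constants in Assumption 1 are a choice of scale. By *polynomial features of degree $k$* we mean all monomials of degrees $2,\dots,k$.

Let $Q_\alpha=\frac12\nabla^2q_\alpha(0)$. Fix known bounds $H,R\ge1$ and define the compact set

$$\mathcal A=\Big\{\alpha:\ I\preceq Q_\alpha\preceq HI,\ \max_{\mathbb B(1)}|q_\alpha|\le R\Big\}.$$

Fix a probability measure $c_1$ that has a density and is supported in $\mathbb B(H^{-1/2})$. Let $c_\varepsilon$ be its image under $z\mapsto\varepsilon z$.

**Lemma 1.** *Under Assumption 2, there is $B\ge1$ such that, for all sufficiently small $\varepsilon$ and all $h\in\mathbb R^r$,*

$$\max_{\mathbb B(5H\varepsilon)}\|\nabla^2q_h\|\le B\varepsilon^{-2}\int|q_h|\,dc_\varepsilon.\tag{3}$$

*For polynomial features of degree $k$ and $c_1$ uniform on $\mathbb B(H^{-1/2})$, this holds for all $\varepsilon$ with $B=k^4(80dH^{3/2})^k$.*

The proof is in Appendix I.

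Each design will specify a margin $\theta\in(0,1/4]$ and an integer $J>d^2$. Set

$$\delta=\frac{\theta}{64BH^2},\qquad \eta=\frac1{14}\left(\frac{\delta}{20H^3(J+1)^2}\right)^{J/(J-d^2)}.\tag{4}$$

Then $\eta\le\delta/(408H^3)$. Choose $\varepsilon_0\le1/(5H)$ so that (3) holds for $\varepsilon\le\varepsilon_0$ and

$$\|\nabla^2q_\alpha-2Q_\alpha\|\le2\eta\quad\text{on }\mathbb B(5H\varepsilon_0),\quad\forall\alpha\in\mathcal A.\tag{5}$$

These constants are chosen without knowledge of $f$ or $l$. For the rest of the section, fix $0<\varepsilon\le\varepsilon_0$ and take $\mathbf U_i=\{w:|(x_i^+,w)|\le5H\varepsilon\}$ in (2).

**Assumption 3.** The discount factor satisfies $\gamma\ge1-1/(2H)$. There are $\alpha^*\in\mathcal A$ and $\xi\in[0,\eta]$ such that

$$|q^*(z)-q_{\alpha^*}(z)|\le\xi|z|^2\quad\text{on }\mathbb B(5H\varepsilon).$$

Assumptions 1–3 imply $l(0)=0$ and $f(0)=0$, so the origin is a zero-cost equilibrium. If the features contain $q^*$, as assumed in [6], and $H,R$ are valid bounds for it, we can take $\xi=0$. The algorithms do not use $\xi$.

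Write $Q^*=Q_{\alpha^*}$. By (5),

$$|q^*(z)-z^\top Q^*z|\le2\eta|z|^2\quad\text{on }\mathbb B(5H\varepsilon).\tag{6}$$

Assumptions 1–3 are in force throughout this section.

### B. Estimation of the quadratic part

Let $\mathcal Q$ be the set of functions on $\mathbb B(5H\varepsilon)$ with $\frac12|y|^2\le q(y)\le2H|y|^2$. It contains $q^*$, $q_{\alpha^*}$, and every quadratic form with $I\preceq Q\preceq HI$. For an experiment with $0<|z_i|\le\varepsilon$, define

$$\Delta_i(q)=\frac{l_i+\gamma\inf_{w\in\mathbf U_i}q(x_i^+,w)-q(z_i)}{|z_i|^2}.$$

**Lemma 2.** *We have $|x_i^+|^2\le4H|z_i|^2$ and $\Delta_i(q^*)=0$. For $q\in\mathcal Q$, every $w\in\mathbf U_i$ with $q(x_i^+,w)\le q(x_i^+,0)$ satisfies $|(x_i^+,w)|\le4H|z_i|$. If $q,q'\in\mathcal Q$ and $|q(y)-q'(y)|\le\zeta|y|^2$ for all $y$, then*

$$|\Delta_i(q)-\Delta_i(q')|\le17H^2\zeta.$$

*Proof.* By (1), Assumption 1 and $\gamma\ge1/2$,

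$$|x_i^+|^2\le q^*(z_i)/\gamma\le4H|z_i|^2.$$

Hence $q(x_i^+,0)\le8H^2|z_i|^2$, and the lower bound defining $\mathcal Q$ gives $|(x_i^+,w)|\le4H|z_i|$. For $q^*$ this argument applies to all $w\in\mathbf U$, so (1) gives $\Delta_i(q^*)=0$. Finally, the infima for $q$ and $q'$ differ by at most $16H^2\zeta|z_i|^2$, and their values at $z_i$ by at most $\zeta|z_i|^2$. ∎

We identify a matrix $Q$ with its quadratic form and write $V$ for its Schur complement, so that $x^\top Vx=\min_w(x,w)^\top Q(x,w)$. Call $Q$ a *candidate* if $I\preceq Q\preceq HI$ and $|\Delta_i(Q)|\le34H^2\eta$ for every experiment so far. By (6) and Lemma 2, $Q^*$ is always a candidate.

*Initialization.* While there are two candidates with $\|Q'-Q\|>\delta$, order them so that $Q'-Q$ has an eigenvalue above $\delta$. Perform an experiment at a point of norm $\varepsilon$ that maximizes $z^\top Q'z/z^\top Qz$. On termination, return any candidate $\hat Q$.

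**Proposition 1.** *The initialization uses at most $J-1$ experiments, and $\|\hat Q-Q^*\|\le\delta$.*

*Proof.* Only the count needs proof. At experiment $i$, let $1+t$ be the maximal ratio, so $t\ge\delta/H$. From $Q'\preceq(1+t)Q$ we get $V'\preceq(1+t)V$. Since the ratio is attained at $z_i$ and $l_i\ge|z_i|^2$,

$$\Delta_i(Q')\le(1+t)\Delta_i(Q)-t.$$

One of the two matrices, which we call $Q_i$, therefore satisfies

$$|\Delta_i(Q_i)|\ge\frac{t}{2+t}\ge\frac{\delta}{3H}.$$

As in [11], we treat $(Q,V)$ as a single linear unknown. Pairs of symmetric matrices of these sizes form a space of dimension at most $d^2$. Equip it with the larger of the two operator norms, and define

$$b_i=\frac{(Q_i-Q^*,\,V_i-V^*)}{H},\qquad a_i(Q,V)=\frac{\gamma\,x_i^{+\top}Vx_i^+-z_i^\top Qz_i}{5H\varepsilon^2}.$$

These vectors and functionals have norm at most one, and

$$a_i(b_j)=\frac{\Delta_i(Q_j)-\Delta_i(Q^*)}{5H^2}.$$

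Thus $|a_i(b_j)|\le14\eta$ for $i<j$. Since $34H^2\eta\le\delta/(12H)$, we also have $|a_i(b_i)|\ge\delta/(20H^3)$. By (4) and Lemma A.1 in Appendix I, there cannot be $J$ such pairs. ∎

### C. A margin condition for the optimal LP

Define

$$\hat q(z)=z^\top\hat Qz,\qquad\mathcal E=\{z:\hat q(z)\le\varepsilon^2\},$$

$$t(h)=\sup_{z\in\mathcal E\setminus\{0\}}\frac{q_h(z)}{\hat q(z)},\qquad\|h\|_{\mathcal E}=\max\{t(h),t(-h)\}.$$

We have $\mathbb B(\varepsilon/\sqrt H)\subseteq\mathcal E\subseteq\mathbb B(\varepsilon)$, and $\|\cdot\|_{\mathcal E}$ is a norm by Assumption 2. Inequality (3) gives

$$|\nabla q_h(y)|\le B\|h\|_{\mathcal E}\,|y|\quad\text{on }\mathbb B(5H\varepsilon).\tag{7}$$

For an experiment at $z_i\in\mathcal E\setminus\{0\}$, let $\hat y_i=(x_i^+,\hat w_i)$, where $\hat w_i$ minimizes $\hat q(x_i^+,\cdot)$. Form the row

$$M_i=\frac{\Phi(z_i)-\gamma\Phi(\hat y_i)}{\hat q(z_i)}.$$

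If $t(h)>0$, a *probe for $h$* is an experiment at a point $z_i\in\mathcal E\setminus\{0\}$ with

$$q_h(z_i)\ge\Big(1-\frac1{4H}\Big)t(h)\,\hat q(z_i).$$

Such a point can be selected from the features alone. Whatever the system returns, the resulting row is positive on $h$.

**Lemma 3.** *Every row satisfies $|M_ih|\le2\|h\|_{\mathcal E}$ for all $h$. If the experiment is a probe for $h$, then $M_ih\ge t(h)/(2H)$.*

*Proof.* By (6) and Proposition 1, $|\hat q(y)-q^*(y)|\le3\delta|y|^2$ on $\mathbb B(5H\varepsilon)$. Lemma 2 gives $|\Delta_i(\hat q)|\le51H^2\delta\le1/4$. Hence

$$\gamma\hat q(\hat y_i)\le\hat q(z_i)-\tfrac34|z_i|^2\le\Big(1-\frac3{4H}\Big)\hat q(z_i).$$

Since $\gamma\ge1-1/(2H)$, it follows that $\hat y_i\in\mathcal E$. The first claim follows from $|q_h|\le\|h\|_{\mathcal E}\hat q$ on $\mathcal E$. For a probe,

$$M_ih\ge t(h)\Big(1-\frac1{4H}\Big)-t(h)\Big(1-\frac3{4H}\Big)=\frac{t(h)}{2H}.\qquad∎$$

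From now on, the LP is built from the probes only. The following condition is a quantitative form of the conic condition in [6, Theorem 1]:

$$\bar c\,h\ge0\quad\Longrightarrow\quad\max_iM_ih\ge\theta\|h\|_{\mathcal E}.\tag{8}$$

The rows $M_i$ use the linear policy that is greedy for $\hat q$. The margin lets us pass from that policy to the unknown optimal one.

**Proposition 2.** *If (8) holds, then (2) has an optimizer, and every optimizer satisfies*

$$|q_\alpha-q^*|\le\frac{400H^2\xi}{\theta}\,q^*\quad\text{on }\mathcal E.$$

*If $\xi=0$, the unique optimizer is $\alpha^*$.*

*Proof.* Set $\xi'=17H^2\xi$. Lemma 2 gives $|\Delta_i(q_{\alpha^*})|\le\xi'$. Since $l_i\ge|z_i|^2$, the vector $\alpha_0=\alpha^*/(1+\xi')$ is feasible. Take any feasible $\alpha$ with $\bar c\alpha\ge\bar c\alpha_0$, and let $h=\alpha-\alpha_0$.

Let $y_i=(x_i^+,w_i)$, where $w_i$ minimizes $q_{\alpha^*}(x_i^+,\cdot)$ over $\mathbf U_i$. Then

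$$q_{\alpha_0}(z_i)-\gamma q_{\alpha_0}(y_i)\ge\frac{1-\xi'}{1+\xi'}\,l_i\ge(1-2\xi')l_i.$$

Subtract this from the constraint on $\alpha$ at $w_i$. Using $l_i\le q^*(z_i)\le2\hat q(z_i)$, we obtain

$$q_h(z_i)-\gamma q_h(y_i)\le4\xi'\hat q(z_i).\tag{9}$$

By Lemma 2, $|y_i|$ and $|\hat y_i|$ are at most $4H|z_i|$. In particular $w_i$ is interior to $\mathbf U_i$, so $\nabla_uq_{\alpha^*}(y_i)=0$. By (5) and Proposition 1, the input block of $\hat Qy_i$ has norm at most $(\eta+\delta)|y_i|$. This block equals $\hat Q_{uu}(w_i-\hat w_i)$, and $\hat Q_{uu}\succeq I$. Therefore $|y_i-\hat y_i|\le8H\delta|z_i|$, and (7) yields

$$|q_h(y_i)-q_h(\hat y_i)|\le32BH^2\delta\,\|h\|_{\mathcal E}|z_i|^2\le\frac\theta2\|h\|_{\mathcal E}\,\hat q(z_i).$$

Together with (9), this gives $M_ih\le4\xi'+\frac\theta2\|h\|_{\mathcal E}$ for all $i$. Condition (8) now implies

$$\|h\|_{\mathcal E}\le8\xi'/\theta.$$

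The feasible points that are at least as good as $\alpha_0$ thus form a nonempty compact set, and an optimizer exists. If $\xi=0$, this set is $\{\alpha^*\}$. In general, on $\mathcal E$ we have $q_{\alpha^*}\le2\hat q\le4q^*$, and therefore

$$|q_\alpha-q^*|\le|q_h|+\xi'q_{\alpha^*}+\xi\hat q\le\Big(\frac8\theta+3\Big)\xi'\hat q\le\frac{400H^2\xi}\theta\,q^*.\qquad∎$$

If $q^*=q_{\alpha^*}$ on all of $\mathbf Z$, then $\alpha^*$ remains feasible when each $\mathbf U_i$ is enlarged to $\mathbf U$. It is then also the unique optimizer of the LP in its usual form.

### D. Design of the dataset

It remains to enforce (8).

#### Algorithm 1

We first allow the objective to depend on the data. Take $\theta=1/(r(5H)^r)$ and $J=d^2+1$.

1. Run the initialization.
2. For $i=1,\dots,r$, choose $h_i$ with $\|h_i\|_{\mathcal E}=1$ and $M_jh_i=0$ for all $j<i$. Select its sign so that $t(h_i)=1$, and perform a probe for $h_i$.
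3. Set $\bar c=\sum_{i=1}^rM_i$.

This objective is integration against a signed measure.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 uses at most $r+(n+m)^2$ experiments, and the resulting LP (2) is bounded. If $\xi=0$, its unique optimizer is $\alpha^*$.*

*Proof.* By Lemma 3, the matrix $(M_ih_j)$ is lower triangular. Its diagonal entries are at least $1/(2H)$, and all its entries have modulus at most $2$. In particular the $h_j$ form a basis.

Let $h=\sum_j\beta_jh_j$ satisfy $\bar ch\ge0$, and set $\mu=\max_iM_ih$. The numbers $M_ih$ have a non-negative sum, so $|M_ih|\le r\mu$. With $\sigma_i=\sum_{j\le i}|\beta_j|$, forward substitution gives

$$\sigma_i\le(1+4H)\sigma_{i-1}+2Hr\mu.$$

Hence $\|h\|_{\mathcal E}\le\sigma_r\le r(5H)^r\mu$, which is (8). Propositions 1 and 2 complete the proof. ∎

The term $r$ cannot be improved. Take polynomial features, a bounded $\mathbf Z$, bounds $H,R>2$, dynamics $f\equiv0$, and a cost $l$ in the span of the features and close to $2|z|^2$. Then $q^*=l$, and each experiment reveals one linear functional of its coefficients. Fewer than $r$ experiments cannot determine it. For every fixed degree $k\ge3$, the count in Theorem 1 is therefore optimal up to a factor $1+o(1)$ as $d\to\infty$.

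#### Algorithm 2

The margin in Algorithm 1 is exponentially small in $r$, and so are the experiments. A few more probes remove this drawback and allow the prescribed objective $\bar c=\int\Phi\,dc_\varepsilon$. Take $\theta=1/(4(r+1)HB)$, $J=2d^2$ and $\lambda=1/(r+1)$.

1. Run the initialization and set $\mathcal K=\{h:\|h\|_{\mathcal E}\le1,\ \bar ch\ge0\}$.
2. If $\mathcal K$ contains no vector $\bar h$ with $\|\bar h\|_{\mathcal E}=1$, stop. Otherwise select one, and let $g$ be the centroid of $\mathcal K$.
3. Let $h_i$ be whichever of $(1-\lambda)g$ and $(1-\lambda)g+\lambda\bar h$ has the larger norm $\|\cdot\|_{\mathcal E}$. Perform a probe for $h_i$.
4. Replace $\mathcal K$ by $\mathcal K\cap\{h:M_ih\le\theta\}$ and return to step 2.

This is the center-of-gravity method [14], with the test point moved away from the origin.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 uses at most*

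$$2d^2+8r\ln\big(8(r+1)HB\big)$$

*experiments. The resulting LP (2) has an optimizer, and every optimizer satisfies*

$$|q_\alpha-q^*|\le1600(r+1)H^3B\,\xi\,q^*\quad\text{on }\mathcal E.$$

*If $\xi=0$, the unique optimizer is $\alpha^*$.*

*For polynomial features of fixed degree and uniform $c_1$, the number of experiments is $O(r\ln(dH))$. Moreover, $B$, $1/\eta$ and $1/\varepsilon_0$ can be bounded by polynomials in $d$, $H$ and $R$.*

*Proof.* Suppose $h\ne0$ and $\bar ch\ge0$. Then $t(h)>0$ and

$$\int|q_h|\,dc_\varepsilon\le2\int\max\{q_h,0\}\,dc_\varepsilon\le2\varepsilon^2t(h).$$

By (3) and Taylor's formula, $\|h\|_{\mathcal E}\le Bt(h)$.

The two points in step 3 belong to $\mathcal K$ and are at distance $\lambda$, so $\|h_i\|_{\mathcal E}\ge\lambda/2$. Lemma 3 gives

$$M_ih_i\ge\frac{\lambda}{4HB}=\theta.$$

The point $h_i$ is the centroid of either $(1-\lambda)\mathcal K$ or $(1-\lambda)\mathcal K+\lambda\bar h$. Both sets lie in $\mathcal K$ and have at least a fraction $1/e$ of its volume. By Grünbaum's theorem [15], a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume. Step 4 therefore removes at least a fraction $e^{-2}$ of the volume of $\mathcal K$.

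By Lemma 3, $\mathcal K$ always contains the initial set scaled by $\theta/2$. Hence there are at most $e^2r\ln(2/\theta)$ probes. On termination (8) holds, and Propositions 1 and 2 apply.

For polynomial features, $B$ is given by Lemma 1, and the exponent in (4) equals $2$. Kellogg's inequality, recalled in Appendix I, bounds the third directional derivatives of $q_\alpha$ on $\mathbb B(1)$ by $k^6R$ for $\alpha\in\mathcal A$. Thus $\varepsilon_0=\eta/(5Hk^6R)$ satisfies (5). ∎

Theorem 2 does not require $q^*$ to lie in the span of the features. Suppose $q^*$ is of class $C^{k+1}$ near the origin and its Taylor polynomial of degree $k$ has coefficients in $\mathcal A$. Then one can take $\xi=O(\varepsilon^{k-1})$, and the LP has relative error $O(\varepsilon^{k-1})$ on $\mathcal E$. The bound on the number of experiments does not depend on $\varepsilon$.

## IV. Problems without a Known Equilibrium

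Near the equilibrium, the greedy input does not meet the constraints. We now show what can happen when no such region is available. A *method* performs experiments, possibly at random, and returns a feedback policy. It knows $\mathbf X$, $\mathbf U$, $\gamma$ and the features, and has unlimited computing power.

**Theorem 3.** *For arbitrarily large $n$, there are a convex compact set $\mathbf X\subset\mathbb R^n$, with the origin in its interior, and a discount factor with $1/(1-\gamma)=O(n^2)$, such that the following holds for $\mathbf U=[-1,1]$.*

*For every method using at most $\exp(n^{1/4}/40)$ experiments, there are continuous maps $f:\mathbf Z\to\mathbf X$ and $l:\mathbf Z\to[1,5]$ such that:*

1. *$q^*$ is a quadratic polynomial in $(x,u)$, strictly convex in $u$;*
2. *with probability at least $1/2$, the cost of the returned policy from $x=0$ exceeds the optimal cost by more than $1000$.*

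The proof is in Appendix II. An LP with unique optimizer $q^*$ yields an optimal policy. Hence no design of polynomial size can guarantee an exact LP on this class.

The saturation is essential to this result.

**Proposition 3.** *Suppose $\mathbf U=\mathbb R^m$, $l(z)\ge1+|z|^2$, and $q^*$ is a quadratic polynomial. Then $(d+1)(d+2)$ experiments determine $q^*$, for any $\mathbf X$, $f$ and $\gamma$.*

*Proof.* Consider the quadratic polynomials with $q\ge1+|z|^2$ on $\mathbf Z$ that satisfy (1) at all experiments so far. For each of them, $v_q=\min_uq(\cdot,u)$ is a quadratic polynomial. The observed equations are linear in the pair $(q,v_q)$, which lies in a space of dimension at most $(d+1)(d+2)$.

If two such polynomials differ on $\mathbf Z$, order them so that $\sup q'/q=1+t$ with $t>0$. Since $q/(1+|z|^2)$ is bounded, there is a point with

$$q'(z)>(1+t)q(z)-t(1+|z|^2).$$

Perform an experiment there. If $q$ satisfies the new equation, then

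$$q'(z)-\gamma v_{q'}(x^+)>(1+t)l(z)-t(1+|z|^2)\ge l(z),$$

so $q'$ does not. Each experiment thus lowers the dimension of the affine solution set. ∎

## V. Conclusions

For nonlinear regulation under Assumptions 1–3, a nearly minimal dataset makes the optimal LP bounded, and exact when the features contain $q^*$. Without a known equilibrium, a single saturated input rules out any such guarantee, even for quadratic features.

Several questions remain open. The initialization and the selection of probes involve nonconvex problems, and we do not claim that they can be solved efficiently. The experiments require resets and exact measurements, and the error bound for $\xi>0$ is local. Finally, Theorem 3 provides continuous dynamics without a quantitative Lipschitz bound, and we do not know whether its exponent $1/4$ is optimal.

## Appendix I. Auxiliary Results

*Proof of Lemma 1.* Filter the span of the features by order of vanishing at the origin, as in [16]. This gives a basis $\psi_1,\dots,\psi_r$ whose lowest-order Taylor terms $P_1,\dots,P_r$ are linearly independent. If $P_j$ has degree $k_j$, then

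$$\varepsilon^{-k_j}\psi_j(\varepsilon\,\cdot)\to P_j\quad\text{in }C^2(\mathbb B(5H)).$$

Since $c_1$ has a density, the $P_j$ are linearly independent in $L^1(c_1)$. For small $\varepsilon$, the $L^1(c_1)$ norm of a combination of the rescaled $\psi_j$ therefore bounds its coefficients, and hence its Hessian, uniformly in $\varepsilon$. Rescaling gives (3).

For a polynomial $P$ of degree at most $k$, we use three classical inequalities.

- **Brudnyi–Ganzburg [17].** For a convex body $K\subset\mathbb R^d$ and a subset $E$ of positive volume, $\sup_K|P|\le(4d\operatorname{vol}K/\operatorname{vol}E)^k\sup_E|P|$.
- **Chebyshev.** For $\tau\ge1$, $\max_{\mathbb B(\tau\rho)}|P|\le(2\tau)^k\max_{\mathbb B(\rho)}|P|$.
- **Kellogg [18].** $\max_{\mathbb B(\rho)}|\nabla P|\le(k^2/\rho)\max_{\mathbb B(\rho)}|P|$.

Apply the first with $K=\mathbb B(H^{-1/2})$ and the subset on which $|P|\le2\int|P|\,dc_1$, which has at least half the volume. Apply the second with $\tau=5H^{3/2}$, and then the third twice. This gives

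$$\max_{\mathbb B(5H)}\|\nabla^2P\|\le\frac{k^4}{25H^2}\,(10H^{3/2})^k\cdot2(8d)^k\int|P|\,dc_1,$$

which implies the stated value of $B$. ∎

The next lemma is a form of the determinant argument used to bound the eluder dimension [19].

**Lemma A.1.** *In a normed space of dimension at most $E$, let $b_1,\dots,b_J$ be vectors and $a_1,\dots,a_J$ linear functionals, all of norm at most one, with $J>E$. Suppose $|a_i(b_i)|\ge\kappa>0$ for all $i$, and $|a_i(b_j)|\le\tau$ for $i<j$, where $0<\tau\le1$. Then*

$$\tau>\big(\kappa/(J+1)^2\big)^{J/(J-E)}.$$

*Proof.* By John's ellipsoid theorem, we can identify $b_i$ and $\tilde a_i=a_i/\sqrt E$ with vectors in the Euclidean unit ball of $\mathbb R^E$. Define

$$W_j=\frac{\tau^2}EI+\sum_{i<j}\tilde a_i\tilde a_i^\top.$$

Then $b_j^\top W_jb_j\le J\tau^2/E$. The Cauchy–Schwarz inequality gives $\tilde a_j^\top W_j^{-1}\tilde a_j\ge\kappa^2/(J\tau^2)$. By the matrix determinant lemma,

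$$(J+1)^E\ge\det W_{J+1}\ge\Big(\frac{\tau^2}E\Big)^E\Big(\frac{\kappa^2}{J\tau^2}\Big)^J.$$

Hence $\tau^{2(J-E)}>\kappa^{2J}/(J+1)^{4J}$. ∎

## Appendix II. Proof of Theorem 3

As in [10], [12], we construct a reference system that agrees, at each point, with almost every member of a large family. To keep its state bounded we use the argument of Blackwell's approachability theorem [20].

Let $p$ be a large integer and let $a$ be uniform on $\{-1,1\}^p$. Let $S$ be the span of the multilinear monomials in $a$ of degree two, and let $W$ be the span of those of degrees two and four. These monomials are orthonormal for the norm $|g|=(\mathbb E\,g(a)^2)^{1/2}$. For $s\in S$ we have $s^2-\mathbb Es^2\in W$.

Hypercontractivity [21, Chapter 9] gives, for nonzero $s\in S$ and $\tau\ge2e$,

$$\mathbb Es^4\le81|s|^4,\qquad\mathbb P\big(|s(a)|\ge\tau|s|\big)\le e^{-\tau/e}.\tag{10}$$

Set $\sigma=24/(p-2)$.

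**Lemma B.1.** *For every $\mu\in W$ with $|\mu|=1$, there is $s\in S$ with $|s|=\sigma$ and*

$$\mathbb E[\mu s^2]+2\,|\mathbb E[\mu s]|<-p^{-4}.\tag{11}$$

*Proof.* Let $\chi=(a_ia_j)_{i<j}$, $D=\binom p2$ and $G=\mathbb E[\mu\chi\chi^\top]$. The matrix $G$ represents the quadratic form $s\mapsto\mathbb E[\mu s^2]$, and its trace is zero. Every coefficient of $\mu$ occurs among its entries, so its nuclear norm $\nu$ is at least one.

We first bound the linear term. Write $s=\sum_{i<j}C_{ij}a_ia_j$, with $C$ symmetric and of zero diagonal. For $y\in\mathbb R^D$, let $Y$ be the symmetric matrix with zero diagonal and upper entries $y$. Define a symmetric matrix $\Gamma$ by

$$y^\top\Gamma y=\frac{\operatorname{tr}(YCY)}{2(p-2)}.$$

Substituting $Y=aa^\top-I$ shows that $\chi^\top\Gamma\chi=s(a)$. Also $\|C\|\le\sqrt2|s|$ and $\operatorname{tr}Y^2=2|y|^2$, so $\|\Gamma\|\le\sqrt2|s|/(p-2)$. Consequently

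$$|\mathbb E[\mu s]|=|\operatorname{tr}(\Gamma G)|\le\frac{\sqrt2\,\nu|s|}{p-2}.\tag{12}$$

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $G$. The negative ones sum to $-\nu/2$.

If $\lambda_2\le-\nu/(4D)$, choose $s$ of norm $\sigma$ in the span of the first two eigenvectors, with $\mathbb E[\mu s]=0$. The left side of (11) is then at most $-\sigma^2/(4D)$.

Otherwise $\lambda_1\le-\nu/4$, and we choose $s$ of norm $\sigma$ along the first eigenvector. By (12), the left side of (11) is at most

$$\sigma^2\nu\Big(-\frac14+\frac{2\sqrt2}{24}\Big)\le-\frac{\sigma^2}8.$$

Both bounds are below $-p^{-4}$. ∎

*The family of q-functions.* Set $L=p^4$, $T=2L^2$, $\gamma=T/(T+1)$ and $C_0=p^6/(1-\gamma)$. Let

$$\mathbf X=\{(g,s)\in W\times S:\ |g+2s|\le L,\ |g-2s|\le L\}.$$

This is a convex compact neighborhood of the origin, of dimension $n=\binom p4+2\binom p2\le p^4/16$. Moreover, $1/(1-\gamma)=T+1=O(n^2)$.

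For $z=(g,s,u)\in\mathbf Z$, put $F_z=g-2us$, so that $|F_z|\le L$. Define

$$q_a(z)=C_0+g(a)-2u\,s(a)+u^2,\qquad v_a(x)=\min_{|u|\le1}q_a(x,u).$$

For each $a$, this is a quadratic polynomial in $z$, strictly convex in $u$. Since $|F_z(a)|\le L\sqrt{\dim W}\le p^6/4$,

$$|q_a-C_0|\le p^6/3,\qquad|v_a-C_0|\le p^6/3.\tag{13}$$

If $|s(a)|\le1$, the input constraint does not affect the minimum, and $v_a(g,s)=C_0+g(a)-s(a)^2$.

*The reference system.* Fix a dense sequence in the sphere of radius $\sigma$ in $S$. Let $s_z^+$ be its first element that satisfies (11) for $\mu=F_z/|F_z|$. If $F_z=0$, use the first element of the sequence. Define Borel maps by

$$f_0(z)=(g_z^+,s_z^+),\qquad g_z^+=F_z/\gamma+(s_z^+)^2-\sigma^2,$$

$$l_0(z)=p^6+u^2+\gamma\sigma^2.$$

We check that $f_0(z)\in\mathbf X$. By (10), the functions $(s_z^+)^2-\sigma^2\pm2s_z^+$ have norm at most $9\sigma^2+2\sigma\le1$. With $\rho=|F_z|/\gamma$, inequality (11) gives

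$$|g_z^+\pm2s_z^+|^2\le\rho^2-2\rho/L+1.$$

The right side is convex in $\rho$. It is at most $L^2$ both at $\rho=0$ and at $\rho=L/\gamma=L+1/(2L)$. Thus $f_0(z)\in\mathbf X$.

Direct substitution shows that

$$q_a(z)-\gamma v_a(f_0(z))=l_0(z)\quad\text{whenever }|s_z^+(a)|\le1.\tag{14}$$

By (10), for each fixed $z$ this condition fails with probability at most $e^{-p/70}$.

*Continuous systems that imitate the reference.* Run a given method, with at most $N\le\exp(n^{1/4}/40)$ experiments, against $(f_0,l_0)$. To its experiment points, append the first $T$ state-input pairs generated by its policy under $f_0$ from $x=0$. This random list has at most $N+T$ points and is independent of $a$.

Apply Lusin's theorem to the expected counting measure of the list. There is a compact set $\mathcal C\subseteq\mathbf Z$ such that $f_0|_{\mathcal C}$ is continuous and the list lies in $\mathcal C$ with probability at least $3/4$. Extend $f_0|_{\mathcal C}$ by Tietze's theorem and project onto the convex set $\mathbf X$. This gives a continuous map $f:\mathbf Z\to\mathbf X$ that equals $f_0$ on $\mathcal C$. Define

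$$l_a=q_a-\gamma\,v_a\circ f.$$

This cost is continuous, and by (13) it takes values in $[p^6/3,\,5p^6/3]$. The function $q_a$ is a bounded solution of the Bellman equation for $(f,l_a)$. Since $\gamma<1$, it is the optimal q-function, and the optimal cost from the origin is $v_a(0)=C_0$.

Consider the event that every point $z$ of the list lies in $\mathcal C$ and satisfies $|s_z^+(a)|\le1$. Since $p\ge2n^{1/4}$, for large $p$ this event has probability at least

$$\tfrac34-(N+T)e^{-p/70}\ge\tfrac12.$$

We can therefore fix one $a$ for which it has probability at least $1/2$ over the randomness of the method.

On this event, (14) shows that $(f,l_a)$ gives the same answers as the reference system. The method returns the same policy, and the first $T$ steps of that policy incur the costs $l_0$. By (13), its total cost is at least

$$\frac{1-\gamma^T}{1-\gamma}\,(p^6+\gamma\sigma^2)+\gamma^T\Big(C_0-\frac{p^6}3\Big)\ge C_0+\frac{T\sigma^2}2-\frac{p^6}3>C_0+500p^6.$$

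Here we used $\gamma^T\le1/2$, $\gamma/(1-\gamma)=T$ and $T\sigma^2\ge1152p^6$. Dividing all costs by $p^6/3$ proves the theorem. ∎
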